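# Compressing Linear Integer Abstractions in the Situation Calculus: A Square-Root Bound for Reversible Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang et al. (2025) compute sound and complete abstractions in linear integer situation calculus. Their language permits any linear update with integer coefficients, but their method only produces counters that move by one. We ask how many integer fluents a more general method could save. Suppose that a domain has $k$ unbounded quantities that can be raised and lowered independently, and that different values of them permit different action sequences. We prove that every sound linear integer abstraction that retains the operations of the domain needs more than $\sqrt{2k}-3/2$ integer fluents. The square root is attained. For every square $k$ there is such a domain on which the method of Fang et al. uses $2k+1$ integer fluents, every abstraction with unit updates needs at least $k$, and $2\sqrt k+1$ suffice for a sound and complete abstraction. Finally, we give a delivery domain on which no choice of counting terms saves even one integer fluent.

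## 1 Introduction

Abstraction lets an agent reason about a few quantities in place of many objects. In generalized planning, these quantities usually count the objects with some property, so that one numeric problem stands for infinitely many instances (Bonet and Geffner 2018). The number of numeric variables is a basic measure of how much has been abstracted away.

In the situation calculus, Banihashemi, De Giacomo, and Lespérance (2017) define abstraction through a refinement mapping from a high-level basic action theory (BAT) to a low-level one. Fang et al. (2025) write the high-level BAT in linear integer arithmetic and map its integer fluents to counting terms. They construct it syntactically under six restrictions on the mapping, and propose relaxing these restrictions as future work.

Their construction uses little of the high-level language. It only increments and decrements fluents and compares them with zero. The language also allows fluents to be added and compared with each other, and a counting term of high arity can pack several quantities into one number. A more general method might therefore produce much smaller abstractions. We know of no earlier limit on this saving.

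This paper gives such a limit. We call the number of integer fluents the *dimension* of an abstraction, and compare abstractions that offer the same low-level operations. A domain has $k$ *degrees of freedom* if it contains arbitrarily large $k$-dimensional grids of distinguishable states, with boundedly many operations leading each way between neighbours. We prove three results.

1. With $k$ degrees of freedom, every sound linear integer abstraction has dimension greater than $\sqrt{2k}-3/2$ (Theorem 1).
2. This is optimal up to a constant factor. On an abacus domain with $k=t^2$ degrees of freedom, the method of Fang et al. gives dimension $2k+1$, and unit updates require at least $k$. Yet there is a sound and complete abstraction of dimension $2\sqrt k+1$ (Theorem 2).
3. On a delivery domain with $k$ rooms, their method gives dimension $k$, which is the minimum over all mappings by counting terms (Theorem 3).

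The proofs are in the appendix.

## 2 Preliminaries

We recall the parts of the framework of Fang et al. (2025) that we need. For the situation calculus and Golog, see Reiter (2001).

### Linear Integer Situation Calculus

Terms of linear integer arithmetic (LIA) are built from integer constants and variables with $+$ and $-$. There is no division. Formulas are Boolean combinations of Boolean variables, *comparisons* $e_1=e_2$ and $e_1<e_2$, and *congruences* modulo positive constants.

A *linear integer BAT* (LIBAT) $\mathcal D^h$ has finitely many ground actions, $p$ predicate fluents and $d$ integer-valued functional fluents. The situation is the only argument of a fluent. The initial knowledge base (KB), the preconditions and the effect conditions are LIA formulas. The successor state axiom of an integer fluent selects its new value from finitely many LIA terms.

A *high-level state* is a pair $(\mathbf b,\mathbf x)\in\mathbb B^p\times\mathbb Z^d$. Its *profile* consists of $\mathbf b$ and the truth values at $\mathbf x$ of the comparisons and congruences in the preconditions and effect conditions. Every LIBAT has a finite set of *update maps*, which are affine maps of $\mathbb Z^d$ with integer coefficients. For each action, the profile determines whether the action is possible, the next value of $\mathbf b$, and an update map that gives the next value of $\mathbf x$.

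### Sound and Complete Abstraction

A low-level BAT $\mathcal D^l$ is written in first-order logic with transitive closure and counting, and may come with state constraints. Each of its models has finitely many objects. The *state* of a situation is the interpretation of the fluents in it. The counting term $\#\vec x.\,\phi(\vec x)$ denotes the number of tuples of objects that satisfy $\phi$.

A *refinement mapping* $m$ sends high-level actions to closed Golog programs, predicate fluents to closed formulas, and integer fluents to closed counting terms. The formulas and terms are written over the low-level fluents and object constants. Evaluating them in a situation $s$ gives a high-level state $\mathrm{abs}(s)$, which within a model depends only on the state of $s$. A situation is *$m$-reachable* if it results from $S_0$ by executing programs $m(\alpha)$.

Soundness and completeness are defined by bisimulation. We use the following semantic form of Theorems 1 and 2 of Fang et al.

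**Proposition 1.** $\mathcal D^h$ is a sound abstraction of $\mathcal D^l$ relative to $m$ iff the following hold in every low-level model, for every $m$-reachable $s$ and every high-level action $\alpha$:

1. $\mathrm{abs}(S_0)$ satisfies the high-level initial KB;
2. $m(\alpha)$ can be executed in $s$ iff $\alpha$ is possible in $\mathrm{abs}(s)$;
3. if an execution of $m(\alpha)$ from $s$ ends in $s'$, then $\mathrm{abs}(s')$ is the successor of $\mathrm{abs}(s)$ under $\alpha$.

A sound abstraction is complete iff every high-level state that satisfies its initial KB equals $\mathrm{abs}(S_0)$ in some low-level model.

### Restrictions on Refinement Mappings

The method of Fang et al. requires six properties of $m$.

- *Flat:* each $m(\alpha)$ is a guarded action $\pi\vec x.\,\psi(\vec x)?;A(\vec x,\vec c)$, and each fluent is mapped to $\exists\vec y.\phi$ or $\#\vec y.\phi$. We call these formulas $\phi$ the *bodies*.
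- *Complete:* on each body, each action either has no effect or always switches, in a fixed direction, its truth value at a tuple of the action's arguments. A counted body changes at no other tuple. An existential body that is switched off holds of at most one tuple.
- *Consistent:* each body is satisfiable.
- *Syntax-irrelevant:* different bodies share no low-level fluent.
- *Propositional $\exists$-definable:* given finiteness and the state constraints, the initial KB and the executability conditions are Boolean combinations of sentences $\exists\vec y.\phi$ with $\phi$ a body.
- *Simply forgettable:* finiteness and the state constraints do not change which high-level states are compatible with such a Boolean combination.

Our examples use a simple sufficient condition. Call $m$ *elementary* if:

- **(E1)** each integer fluent counts a unary low-level fluent, each predicate fluent is mapped to a nullary one, and these low-level fluents are distinct;
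- **(E2)** each $m(\alpha)$ is a guarded action with at most one argument $x$, and for each fluent in (E1) it always leaves it unchanged, always turns it from false to true, or always turns it from true to false, changing unary fluents at $x$ only;
- **(E3)** $m$ is propositional $\exists$-definable;
- **(E4)** every element of $\mathbb B^p\times\mathbb N^d$ is the value of a finite state that satisfies the state constraints, and the actions preserve these constraints.

**Proposition 2.** An elementary mapping has all six properties. It yields a sound and complete abstraction in which every action changes every integer fluent by at most one.

## 3 A Lower Bound on the Dimension

An abstraction with no actions needs no fluents. To compare abstractions, we must therefore fix the operations they offer.

**Definition 1.** A *domain* is a pair $(\mathcal D^l,\Delta)$, where $\Delta$ is a finite set of closed Golog programs, called *operations*. A mapping $m$ *covers* $\Delta$ if each high-level action can be labelled with an operation so that the following holds: in every $m$-reachable situation, the executions of each $\delta\in\Delta$ are exactly the executions of the programs $m(\alpha)$ with $\alpha$ labelled $\delta$.

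A covering mapping may thus split an operation into any finite number of cases. Every mapping covers the set of its own programs.

**Definition 2.** An *abstraction of* $(\mathcal D^l,\Delta)$ is a LIBAT that is a sound abstraction of $\mathcal D^l$ relative to some mapping that covers $\Delta$. Its *dimension* is its number of integer fluents. It is a *unit* abstraction if every action changes every integer fluent by at most one.

We do not limit the number of predicate fluents or actions, the size of the axioms, or the arity of the counting terms. The successor state axioms constructed by Fang et al. always have unit updates.

A situation is *reachable* if it results from $S_0$ by executing operations. Its *traces* are the finite sequences of operations that can be executed from it. Two points of $\mathbb Z^k$ are *neighbours* if they differ by one in one coordinate and agree in the others.

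**Definition 3.** A domain has *$k$ degrees of freedom* if there is a number $\ell$ such that, for every $n$, some model contains reachable situations $s_c$, for $c\in\{0,\dots,n\}^k$, with two properties:

1. if $c\ne c'$, then $s_c$ and $s_{c'}$ have different sets of traces;
2. for every ordered pair $(c,c')$ of neighbours, some execution of at most $\ell$ operations leads from $s_c$ to a situation with the same state as $s_{c'}$.

**Example 1.** Consider the blocks world of Fang et al. with $k$ distinct base blocks $C_1,\dots,C_k$. Initially all blocks are on the table and the gripper is empty. The operations are:

- $Take_i \doteq (\pi x,y)\,on^+(x,C_i)?;unstack(x,y)$;
- $Give_i \doteq (\pi x,y)\,on^*(y,C_i)?;stack(x,y)$;
- $Lift \doteq \pi x.\,(\neg\exists y.\,on(x,y)\land\bigwedge_i x\ne C_i)?;pickup(x)$;
- $Drop \doteq \pi x.\,putdown(x)$.

Reserve a list of $n$ blocks for each base. In $s_c$, the first $c_i$ blocks of the $i$-th list are stacked in order on $C_i$, and all other blocks are on the table. Neighbouring states are two operations apart. The sequence $Take_i;Drop$ can be repeated exactly $c_i$ times. Hence the domain has $k$ degrees of freedom.

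It has a unit abstraction of dimension $k+1$, which counts the blocks above each base and the loose blocks on the table.

**Theorem 1.** Suppose that a domain has $k$ degrees of freedom. Then the dimension $d$ of any abstraction of it satisfies
$$k\le \frac{(d+1)(d+2)}2,\qquad\text{and hence}\qquad d>\sqrt{2k}-\tfrac32 .$$
The dimension of any unit abstraction of it is at least $k$.

The second claim is the counting argument of Fischer, Meyer, and Rosenberg (1968). That argument does not give the first claim, because one fluent with linear updates can reach exponentially many values.

We instead attach to each grid point a positive definite quadratic form in at most $d+1$ variables. Neighbours receive comparable forms, and only boundedly many points receive forms comparable to a given one. The forms lie in a space of dimension at most $(d+1)(d+2)/2$, and Lebesgue's covering theorem then bounds $k$. The proof uses nothing about counting terms except that they are functions of the state.

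## 4 Attaining the Lower Bound

We now give a domain where the quadratic saving occurs. It has $t$ abaci with $t$ rods each. Rod $(i,j)$, for $0\le i,j<t$, holds digit $i$ of abacus $j$. The same objects serve as beads on all rods. A carry turns a full rod around, so that it reads as empty.

**Example 2.** The domain $\mathrm{Abacus}_t$ has one object constant $o$.

**Fluents:**

- $Pool(x)$: object $x$ has not yet been made a bead;
- $L_{ij}(x)$ and $R_{ij}(x)$: bead $x$ is on the left, respectively right, side of rod $(i,j)$;
- $Flip_{ij}$: rod $(i,j)$ is turned around;
- $Run$: assembly has finished.

We abbreviate
$$On_{ij}(x)\doteq(Flip_{ij}\land L_{ij}(x))\lor(\neg Flip_{ij}\land R_{ij}(x)),$$
and define $\mathit{Off}_{ij}(x)$ in the same way with $L$ and $R$ exchanged.

**Actions:**

- $grow(x)$ requires $\neg Run\land Pool(x)\land\bigwedge_{i,j}\neg L_{ij}(x)$. It makes $Pool(x)$ false and every $L_{ij}(x)$ true.
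- $start$ requires $\neg Run$ and makes $Run$ true.
- $inc_{ij}(x)$ requires $Run$ and that $\exists y.\,\mathit{Off}_{rj}(y)$ holds for some $r\ge i$. For the least such $r$, it also requires $\mathit{Off}_{rj}(x)\land\neg On_{rj}(x)$. It moves $x$ to the other side of rod $(r,j)$ and toggles $Flip_{qj}$ for $i\le q<r$.
- $dec_{ij}(x)$ is defined like $inc_{ij}(x)$, with $On$ and $\mathit{Off}$ exchanged.

The actions have no other effects.

**State constraints:** for each $(i,j)$, the sets $Pool$, $L_{ij}$ and $R_{ij}$ are pairwise disjoint and do not contain $o$.

**Initial knowledge base:** the state constraints hold, every $L_{ij}$ and $R_{ij}$ is empty, and $Run$ and every $Flip_{ij}$ are false.

**Operations:** $start$, and $\pi x.A(x)$ for every other action symbol $A$.

**Theorem 2.** For every $t\ge1$, the following hold.

1. $\mathrm{Abacus}_t$ has a sound and complete abstraction of dimension $2t^2+1$ relative to a mapping with all six properties.
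2. It has a sound and complete abstraction of dimension $2t+1$, with one predicate fluent, relative to a flat mapping.
3. It has $t^2$ degrees of freedom. Hence its unit abstractions have dimension at least $t^2$, and all its abstractions have dimension greater than $\sqrt2\,t-3/2$.

The small abstraction stores the number $y_j$ shown on each abacus, the powers $z_1,\dots,z_t$ of the base, and the size $u$ of the pool. The saving arises because all abaci share the powers.

**Example 3.** The LIBAT of part 2 has these integer fluents and the predicate fluent $Run$. We write $z_0$ for the constant $1$.

**Initial knowledge base:** $\neg Run\land u\ge0\land\bigwedge_i z_i=1\land\bigwedge_j y_j=0$.

| Action | Precondition | Simultaneous effects |
|---|---|---|
| $Grow$ | $\neg Run\land u>0$ | $u:=u-1$, and $z_i:=\sum_{q=0}^{i}\binom iq z_q$ for $1\le i\le t$ |
| $Start$ | $\neg Run$ | $Run:=\top$ |
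| $Inc_{ij}$ | $Run\land y_j+z_i<z_t$ | $y_j:=y_j+z_i$ |
| $Dec_{ij}$ | $Run\land z_i\le y_j$ | $y_j:=y_j-z_i$ |

The mapping sends each action to the corresponding operation, and $Run$ to $Run$. With $Dig(x)\doteq L_{00}(x)\lor R_{00}(x)\lor x=o$, it sets
$$m(u)\doteq\#x.\,Pool(x),\qquad m(z_i)\doteq\#x_1\dots x_i.\bigwedge_{q=1}^i Dig(x_q),$$
$$m(y_j)\doteq\#x_0\dots x_{t-1}.\bigvee_{i<t}\Big[\bigwedge_{q<i}Dig(x_q)\land On_{ij}(x_i)\land\bigwedge_{q>i}x_q=o\Big].$$

## 5 A Domain That Cannot Be Compressed

The abstraction in Example 3 never needs to know whether a particular rod is empty, because a carry hides this from the operations. In the next domain, each count blocks an operation when it reaches zero.

**Example 4.** The domain $\mathrm{Delivery}_k$ has unary fluents $In_1,\dots,In_k$, one per room, and no object constants. The state constraints and the initial KB say that no object is in two rooms.

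For distinct $i,j\ge1$, the action $move_{ij}(x)$ requires $In_i(x)\land\neg In_j(x)$ and moves $x$ from room $i$ to room $j$. The action $move_{i0}(x)$ requires $In_i(x)$ and ships $x$, which is then in no room. The operations are the programs $\pi x.\,move_{ij}(x)$ for $1\le i\le k$, $0\le j\le k$ and $i\ne j$.

**Theorem 3.** For every $k\ge1$, $\mathrm{Delivery}_k$ has a sound and complete abstraction of dimension $k$ relative to a mapping with all six properties. Every abstraction of it has dimension at least $k$, whichever counting terms over $In_1,\dots,In_k$ are used.

The domain has $k-1$ degrees of freedom: for each $i\ge2$, divide a separate list of $n$ objects between rooms $1$ and $i$. So among domains to which the method of Fang et al. applies, it is sometimes exactly optimal and sometimes quadratically far from optimal.

Unlike Theorem 1, Theorem 3 uses the form of the fluents. Objects in the same room are interchangeable, so every counting term agrees at each state with one of finitely many polynomials.

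## 6 Related Work

Cui, Liu, and Luo (2021) brought counting terms into situation calculus abstraction, and Luo et al. (2020) characterized abstractions by forgetting. Dong et al. (2025) compute sound and complete abstractions with unit updates, using one counter for each bag of indistinguishable tuples of objects. These works, like that of Fang et al., define or construct abstractions. Our lower bounds apply to all covering mappings at once.

Fischer, Meyer, and Rosenberg (1968) showed that additional counters with unit updates add power in real time. On the other hand, one Turing tape can simulate any fixed number of counters in real time (Vitányi 1985; Seiferas and Vitányi 1988). A tape is two stacks. A stack of bits can be held in a pair $(a,b)$ of positive integers, pushing by $(a+b,b)$ or $(a,a+b)$ and popping by comparison and subtraction. So four registers with linear updates simulate any number of counters if their contents may depend on the history. Theorem 1 shows that this fails when they must be functions of the current state, as a refinement mapping requires.

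Register minimization has been studied for cost register automata, whose control does not test the registers (Alur and Raghothaman 2013; Benalioua, Lhote, and Reynier 2023). A LIBAT branches on its integer fluents.

The topological step in Theorem 1 follows an idea from geometric group theory. Asymptotic dimension obstructs Lipschitz maps with bounded multiplicity (Benjamini, Schramm, and Timár 2012; see also Jiang 2017). For the space of positive definite forms, it equals the ordinary dimension (Carlsson and Goldfarb 2004). We give a direct version of this step. The additional work is to obtain suitable forms from updates that need be neither invertible nor commuting.

Packing digits into one integer is a standard device. The $t^2$ commuting updates $y_j:=y_j+z_i$ are the block matrices of Schur (1905).

## 7 Conclusions and Future Work

For a domain with $k$ degrees of freedom, unit updates require $k$ integer fluents and general linear updates require $\Omega(\sqrt k)$. The abacus attains both orders of growth with sound and complete abstractions. On the delivery domain, the method of Fang et al. already has minimum dimension.

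Three questions remain open.

1. The best constant in Theorem 1 lies between $\sqrt2$ and $2$, and we have not determined it.
2. For the blocks world of Example 1, we only know that the minimum dimension lies between $\sqrt{2k}-3/2$ and $k+1$. The proof of Theorem 3 does not apply, because the blocks of a tower are not interchangeable.
3. The proof of Theorem 1 needs moves in both directions and updates without division. Without either assumption, the encoding $c\mapsto2^{c_1}3^{c_2}5^{c_3}\cdots$ defeats its key step, Lemma 3. Bounds for those settings need a different argument.

## Appendix: Supplemental Proofs

### Proof of Proposition 2

A nullary fluent is an existential formula over the empty tuple, and holds of at most one tuple. So (E1) and (E2) give flatness and completeness. Consistency and syntax-irrelevance follow from (E1), and (E3) is propositional $\exists$-definability. By (E4), finiteness and the state constraints exclude no high-level state with nonnegative values, which gives simple forgettability.

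Translate the initial KB and the executability conditions by (E3), writing $f>0$ for the non-emptiness of the set that $f$ counts. Include $f\ge0$ in the initial KB for every integer fluent $f$, and read the effects from (E2). Conditions 1–3 of Proposition 1 hold by construction. Completeness follows from (E3) and (E4). ∎

### Proof of Theorem 1

**Lemma 1.** For an abstraction of a domain, reachable situations $s,s'$ with $\mathrm{abs}(s)=\mathrm{abs}(s')$ have the same traces.

*Proof.* Since $m$ covers the operations, the reachable and the $m$-reachable situations coincide. An execution of $\delta_1;\dots;\delta_j$ from $s$ is an execution of $m(\alpha_1);\dots;m(\alpha_j)$ for some actions with these labels. By Proposition 1, the sequence $\alpha_1,\dots,\alpha_j$ is possible from $\mathrm{abs}(s)=\mathrm{abs}(s')$. By Proposition 1 again, the same programs can be executed from $s'$. ∎

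We use two classical facts (Hurewicz and Wallman 1941).

- A compact subset of $\mathbb R^h$ has finite open covers by arbitrarily small sets such that no point lies in more than $h+1$ of them.
- *Lebesgue's covering theorem:* if no member of a finite open cover of a $k$-dimensional cube meets two opposite faces, then some point lies in $k+1$ members.

**Lemma 2.** Let $h<k$, let $g:[0,n]^k\to\mathbb R^h$ be continuous, and let $\varepsilon>0$. Some connected set $C$ meets two opposite faces of the cube and has $\operatorname{diam}g(C)\le\varepsilon$.

*Proof.* Cover the image of $g$ by open sets of diameter at most $\varepsilon$, with no point in more than $k$ of them. The connected components of their preimages are open in the cube and cover it, again with no point in more than $k$ of them. Apply Lebesgue's theorem to a finite subcover. ∎

**Lemma 3.** Let $\mathcal F$ be a finite set of $D\times D$ integer matrices, and let $k,N\ge1$. Suppose that for every $n$ there is a map $E:\{-n,\dots,n\}^k\to\mathbb Z^D$ such that:

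- **(a)** $E$ takes each value at most $N$ times;
- **(b)** for every ordered pair $(c,c')$ of neighbours, $E(c')=AE(c)$ for some $A\in\mathcal F$.

Then $k\le D(D+1)/2$.

*Proof.* **Step 1: pass to an infinite grid.** Call $E:\mathbb Z^k\to H^D$ a *layout* if $H$ is a torsion-free abelian group and (a) and (b) hold. Translates of layouts are layouts.

Fix a non-principal ultrafilter on $\mathbb N$. Suppose that maps $E_n$ into $H_n^D$ satisfy (a) and (b), that each $H_n$ is torsion-free abelian, and that each $c\in\mathbb Z^k$ lies in the domain of $E_n$ for all large $n$. Their *limit* sends $c$ to the class of $(E_n(c))_n$ in $H^D$, where $H$ is the ultraproduct of the $H_n$.

The limit is a layout. The group $H$ is torsion-free. Condition (a) holds because $N+1$ points with equal limits would have equal values for some $n$. Condition (b) holds because $\mathcal F$ is finite, so for each pair of neighbours one matrix works for almost all $n$. By the hypothesis, layouts therefore exist.

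**Step 2: attach quadratic forms.** In a layout, consider the subgroup of $H$ generated by the $D$ entries of $E(c)$. By (b), applied in both directions, it is the same for neighbours. So it is one group $\Lambda$ for all $c$. It is free abelian of some rank $r\le D$, and $r\ge1$ by (a).

*Choose a layout for which $r$ is as large as possible.* Let $\lambda$ be a column vector listing a basis of $\Lambda$. Then
$$E(c)=X(c)\lambda$$
for a unique $D\times r$ integer matrix $X(c)$, whose rows generate $\mathbb Z^r$. The map $X$ takes each value at most $N$ times. For neighbours, $X(c')=AX(c)$ with $A\in\mathcal F$. Put
$$Q(c)=X(c)^{\mathsf T}X(c),$$
a positive definite integer matrix.

Write $Q\preceq Q'$ if $Q'-Q$ is positive semidefinite. Let $K\ge1$ bound the squared operator norms of the matrices in $\mathcal F$. Then
$$Q(c')\preceq K\,Q(c)\quad\text{for all neighbours }c,c'.\tag{1}$$

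**Step 3: the determinants are bounded.** Let $R(c)$ be the group of integer row vectors $u$ with $uE(c)=0$, or equivalently $uX(c)=0$. It consists of all integer points of a rational subspace of dimension $D-r$.

We claim that $R$ takes finitely many values. Otherwise, choose points $c_n$ with pairwise distinct $R(c_n)$, and let $E'$ be the limit of the layouts $c\mapsto E(c_n+c)$. By maximality, the entries of $E'(0)$ generate a group of rank at most $r$. So $uE'(0)=0$ for $D-r$ linearly independent integer vectors $u$. For infinitely many $n$, all of these vectors lie in $R(c_n)$. For each such $n$, the group $R(c_n)$ is the set of integer points in their span. This contradicts the choice of the $c_n$.

If $R(c)=R(c')$, then the surjections $u\mapsto uX(c)$ and $u\mapsto uX(c')$ from $\mathbb Z^D$ to $\mathbb Z^r$ have the same kernel. Hence $X(c')=X(c)U$ for an integer matrix $U$ of determinant $\pm1$, and $\det Q(c')=\det Q(c)$. So there is an $M$ with
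$$\det Q(c)\le M\quad\text{for all }c.\tag{2}$$

**Step 4: few points have comparable forms.** Fix $c_0$ and $L\ge1$, and write $X_0=X(c_0)$ and $Q_0=Q(c_0)$. Suppose that $Q(c)\preceq LQ_0$, and let $v$ be a row of $X(c)$. For every real column vector $z$,
$$(vz)^2\le z^{\mathsf T}Q(c)z\le L\,z^{\mathsf T}Q_0z.$$
Taking $z=Q_0^{-1}v^{\mathsf T}$ gives $vQ_0^{-1}v^{\mathsf T}\le L$.

The row vector $u=vQ_0^{-1}X_0^{\mathsf T}$ satisfies $uX_0=v$ and $\|u\|^2=vQ_0^{-1}v^{\mathsf T}\le L$. Moreover, $(\det Q_0)\,u$ is an integer vector. By (2), there are at most $(2M\sqrt L+1)^D$ possibilities for $u$, and hence for $v$. As $X(c)$ has $D$ rows,
$$\big|\{c:Q(c)\preceq L\,Q(c_0)\}\big|\le N(2M\sqrt L+1)^{D^2}.\tag{3}$$
This bound does not depend on $c_0$.

**Step 5: apply Lemma 2.** Extend $Q$ continuously to $\mathbb R^k$ by multilinear interpolation on each unit cube. Then $Q(w)$ is a convex combination of the values at the points of $\lfloor w\rfloor+\{0,1\}^k$. By (1),
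$$K^{-k}Q(\lfloor w\rfloor)\preceq Q(w)\preceq K^kQ(\lfloor w\rfloor).\tag{4}$$

Suppose that $k>D(D+1)/2$. The symmetric $r\times r$ matrices, with the operator norm, then form a space of dimension less than $k$. Fix $n\ge1$, and let $\varepsilon>0$ be the minimum over $[0,n]^k$ of the least eigenvalue of $Q(w)$.

Lemma 2 gives a connected set $C$ that meets two opposite faces, with $\|Q(w)-Q(w_0)\|\le\varepsilon$ for all $w,w_0\in C$. Thus $Q(w)\preceq2Q(w_0)$, and (4) gives
$$Q(\lfloor w\rfloor)\preceq2K^{2k}\,Q(\lfloor w_0\rfloor).$$
One coordinate takes every value in $[0,n]$ on $C$, so there are at least $n+1$ distinct points $\lfloor w\rfloor$. For large $n$, this contradicts (3) with $L=2K^{2k}$. ∎

*Proof of Theorem 1.* Take an abstraction with $p$ predicate fluents and dimension $d$. For the situations of Definition 3, write $\mathrm{abs}(s_c)=(\mathbf b_c,\mathbf x_c)$. By Lemma 1 these pairs are distinct, so $c\mapsto\mathbf x_c$ takes each value at most $2^p$ times.

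Let $c,c'$ be neighbours. Since $\mathrm{abs}$ depends only on the state, Proposition 1 shows that $\mathbf x_{c'}$ is the image of $\mathbf x_c$ under a composition of at most $\ell$ update maps. There are finitely many such compositions. Each acts on $(\mathbf x,1)\in\mathbb Z^{d+1}$ as an integer matrix. Centre the grids of even side at the origin, and apply Lemma 3 with $E(c)=(\mathbf x_c,1)$, $D=d+1$ and $N=2^p$. This gives
$$2k\le(d+1)(d+2)<(d+3/2)^2.$$

In a unit abstraction, every coordinate of $\mathbf x_c-\mathbf x_0$ has absolute value at most $\ell kn$ for $c\in\{0,\dots,n\}^k$. Hence $(n+1)^k\le2^p(2\ell kn+1)^d$ for all $n$, and so $k\le d$. ∎

### Proof of Theorem 2

**Part 1.** Use one integer fluent for each of $Pool$, $L_{ij}$ and $R_{ij}$, and one predicate fluent for each of $Run$ and $Flip_{ij}$. Keep the operations for $grow$ and $start$. Split those for $inc_{ij}$ and $dec_{ij}$ by guards that fix the index $r$ and the truth values of all $Flip$ fluents. This mapping covers the operations and satisfies (E1).

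Under each guard, the bead moves between two known sides of a known rod, and each toggled fluent changes in a known direction. The preconditions supply the required previous truth values, as they do for $grow$ and $start$. So (E2) holds.

Given the state constraints, each case is executable iff $Run$ and the chosen $Flip$ literals hold, a known side of rod $(q,j)$ is empty for $i\le q<r$, and a known side of rod $(r,j)$ is non-empty. The conditions for $grow$ and $start$ are $\neg Run\land\exists x.Pool(x)$ and $\neg Run$. The initial KB also has the required form, so (E3) holds.

The actions preserve the constraints. Any counts are realized by pairwise disjoint sets that avoid $o$, and the nullary fluents are unconstrained. So (E4) holds, and Proposition 2 applies.

**Part 2.** In a reachable situation, $L_{ij}\cup R_{ij}$ is the same set of beads for all rods. Let $B$ be its size plus one, and let $a_{ij}=\#x.\,On_{ij}(x)$, so that $0\le a_{ij}<B$.

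Exactly $B$ objects satisfy $Dig$, so $z_i=B^i$. The disjuncts of $m(y_j)$ exclude each other, because in the $i$-th disjunct $x_i$ is the last entry different from $o$. Hence
$$y_j=\sum_{i<t}a_{ij}B^i .$$

We check Proposition 1. Initially $B=1$ and all digits are zero, so the high-level initial KB holds. The conditions for $Start$ are immediate. The other actions are as follows.

- The operation for $Grow$ is executable iff $\neg Run$ and $u>0$. It lowers $u$ by one and raises $B$ by one, so the update of $z_i$ is the binomial theorem. While $Run$ is false, all digits are zero, so $y_j$ is unchanged.
- The operation for $Inc_{ij}$ is executable iff $Run$ holds and $a_{rj}<B-1$ for some $r\ge i$. The latter is equivalent to $y_j+B^i<B^t$. For the least such $r$, every execution raises $a_{rj}$ by one and turns the digits $a_{qj}$ with $i\le q<r$ from $B-1$ to $0$. This adds $B^i$ to $y_j$.
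- The operation for $Dec_{ij}$ is executable iff $Run$ holds and $a_{rj}>0$ for some $r\ge i$. The latter is equivalent to $y_j\ge B^i$. For the least such $r$, every execution lowers $a_{rj}$ by one and turns the digits $a_{qj}$ with $i\le q<r$ from $0$ to $B-1$. This subtracts $B^i$ from $y_j$.

No other high-level value changes, so the abstraction is sound. A state satisfying the high-level initial KB is determined by $u\ge0$. It is realized by the model with $u$ pool objects and the object $o$. So the abstraction is complete.

**Part 3.** Take $n$ pool objects in a fixed order, make them all beads, and execute $start$. For $c\in\{0,\dots,n\}^{t\times t}$, obtain $s_c$ by applying $inc_{ij}$ to the first $c_{ij}$ beads, for each $(i,j)$. No rod is turned around, and $a_{ij}=c_{ij}$.

Neighbouring states are joined in both directions by a single action without carry. From $s_c$, the operation $\pi x.\,dec_{0j}(x)$ can be repeated exactly $\sum_i c_{ij}(n+1)^i$ times, and these numbers determine $c$. So Definition 3 holds with $k=t^2$ and $\ell=1$. Theorem 1 gives the two bounds. ∎

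### Proof of Theorem 3

The mapping that counts each $In_i$ and keeps the operations is elementary. Proposition 2 gives the first claim.

For the second claim, suppose that some abstraction has $p$ predicate fluents and dimension $d<k$. We find a direction in which its fluents do not change, and follow it until a count becomes negative.

Describe a state by $c=(c_0,\dots,c_k)$, where $c_i$ is the number of objects in room $i$ and $c_0$ is the number in no room. Every nonzero $c\in\mathbb N^{k+1}$ describes an initial state. States with the same description are isomorphic, so they have the same high-level state $(\mathbf b(c),\mathbf x(c))$.

Let $\mathbf e_0,\dots,\mathbf e_k$ be the unit vectors. Put $g_1=\mathbf e_0-\mathbf e_1$, and $g_i=\mathbf e_i-\mathbf e_1$ for $2\le i\le k$. These form a basis of the space $W$ of real vectors with coordinate sum zero. Call $g_1,\pm g_2,\dots,\pm g_k$ the *moves*.

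Each move $g$ is the effect of an operation, which is executable at $c$ iff $c+g\ge0$. By covering and Proposition 1, this holds iff some high-level action with that label is possible. Choosing the first such action in a fixed order gives the following fact.

**(∗)** For each move $g$, the profile at $c$ determines whether $c+g\ge0$. If so, it also determines $\mathbf b(c+g)$ and an update map $f$ with $\mathbf x(c+g)=f(\mathbf x(c))$.

**Step 1: the fluents are given by finitely many polynomials.** The set of tuples that satisfy a formula is invariant under all permutations of the objects that preserve the $k+1$ classes. It is therefore a union of orbits.

An orbit is specified by which entries are equal and by the class of each entry. If it has $a_i$ distinct entries in class $i$, its size is
$$\prod_{i=0}^k c_i(c_i-1)\cdots(c_i-a_i+1).$$
For a fixed arity there are finitely many such specifications. So there is a finite set $\mathcal P$ of polynomial maps $\mathbb R^{k+1}\to\mathbb R^d$ with integer coefficients such that, for each $c$, we can choose $P_c\in\mathcal P$ with $\mathbf x(c)=P_c(c)$.

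**Step 2: find a region of periodic behaviour.** Let $q\ge1$ be a common multiple of the moduli in the LIBAT. The *type* of $c$ is $(P_c,\mathbf b(c),c\bmod q)$. There are at most $T=|\mathcal P|\,2^pq^{k+1}$ types. Put $\rho=q\cdot T!$.

Let $\mathcal Z$ be the finite set of the following polynomials in $Y=(Y_0,\dots,Y_k)$:

- the coordinates of $P'(Y+g)-f(P(Y))$, for $P,P'\in\mathcal P$, moves $g$ and update maps $f$;
- the difference of the two sides of each comparison in a profile, evaluated at $P(Y)$, for $P\in\mathcal P$.

Choose a positive integer vector at which the top-degree homogeneous part of every nonzero member of $\mathcal Z$ is nonzero. Let $c^*$ be a sufficiently large integer multiple of it. Then the real box
$$\Omega=\{Y:\|Y-c^*\|_\infty\le(k+1)\rho\}$$
lies in the positive orthant, and every nonzero member of $\mathcal Z$ has a constant nonzero sign on it.

For an integer point $c\in\Omega$, the type determines the profile. Indeed, $P_c$ decides the comparisons, and $P_c$ together with $c\bmod q$ decides the congruences.

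Suppose that $c+g\in\Omega$ too, and let $f$ be given by (∗). The coordinates of $P_{c+g}(Y+g)-f(P_c(Y))$ lie in $\mathcal Z$ and vanish at $c$. They therefore vanish identically:
$$P_{c+g}(Y+g)=f(P_c(Y)).\tag{5}$$
So within $\Omega$, the type of $c$ determines the type of $c+g$.

Among the types of $c^*+jg$ for $-T\le j\le0$, two coincide. From there on, and up to $j=\rho$, the sequence of types is periodic with a period of at most $T$. This period divides $\rho$. Hence
$$c^*\text{ and }c^*+\rho g\text{ have the same type, for every move }g.\tag{6}$$

**Step 3: find an invisible direction.** Put $P=P_{c^*}$, and let $V$ be the real span of $1$ and the coordinates of $P$. By (5) and (6), $P(Y+\rho g_i)$ is an affine function of $P(Y)$. So $V$ is closed under translation by $\rho g_i$.

For $\varphi\in V$, the polynomial $\varphi(Y+\tau g_i)$ depends polynomially on $\tau$ and lies in $V$ for $\tau=0,\rho,2\rho,\dots$. It therefore lies in $V$ for all real $\tau$. Thus $V$ is closed under all translations in $W$. In particular, $P(Y_1)=P(Y_2)$ implies $P(Y_1+w)=P(Y_2+w)$ for all points $Y_1,Y_2$ and all $w\in W$.

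Since $d<k=\dim W$, invariance of domain shows that the continuous map $w\mapsto P(c^*+w)$ is not injective on $W$. By the preceding implication, some nonzero $u\in W$ satisfies $P(c^*+w+u)=P(c^*+w)$ for all $w\in W$. Iterating, and using that $P$ is polynomial, we obtain
$$P(c^*+w+\tau u)=P(c^*+w)\qquad(w\in W,\ \tau\in\mathbb R).\tag{7}$$

Write $u=\sum_i u_ig_i$. Replacing $u$ by $-u$ if necessary, assume that $u_1\ge0$. Let $\tau$ increase from $0$ and follow the point $\rho\sum_i[\tau u_i]\,g_i$, where $[\cdot]$ rounds towards zero. Perform simultaneous jumps one after another.

This gives an infinite sequence $v_0=0,v_1,v_2,\dots$ in which each difference is $\rho$ times a move, and
$$v_n=\rho\tau_nu+w_n,\qquad w_n\in W,\quad\|w_n\|_\infty\le k\rho,\quad\tau_n\to\infty.\tag{8}$$

**Step 4: follow this sequence.** We show by induction on $n$ that
$$c^*+v_n\ge0,\qquad\mathbf b(c^*+v_n)=\mathbf b(c^*),\qquad\mathbf x(c^*+v_n)=P(c^*+v_n).\tag{9}$$
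This is clear for $n=0$. Assume (9), put $c=c^*+v_n$, and let $v_{n+1}=v_n+\rho g$. Write $P_j$ for $P_{c^*+jg}$. We prove by a second induction, for $0\le j\le\rho$, that
$$c+jg\ge0,\qquad\mathbf b(c+jg)=\mathbf b(c^*+jg),\qquad\mathbf x(c+jg)=P_j(c+jg).\tag{10}$$
The case $j=0$ is (9). Assume (10) for some $j<\rho$.

By (5), $P_j(Y+jg)$ is a function of $P(Y)$. So (7) and (8) give
$$\mathbf x(c+jg)=P_j(c+jg)=P_j(c^*+w_n+jg).$$
Both $c^*+w_n+jg$ and $c^*+jg$ lie in $\Omega$. Hence every comparison has the same truth value at $\mathbf x(c+jg)$ as at $\mathbf x(c^*+jg)$. The congruences also agree, because $c\equiv c^*\pmod q$ and $P_j$ has integer coefficients. So the profiles at $c+jg$ and $c^*+jg$ are equal.

The move $g$ is possible at $c^*+jg$. By (∗), it is possible at $c+jg$, with the same new Boolean values and the same update map. Identity (5) now gives (10) for $j+1$. By (6), the case $j=\rho$ of (10) is (9) for $n+1$.

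Finally, $u$ is nonzero and has coordinate sum zero, so it has a negative coordinate. By (8), so does $c^*+v_n$ for large $n$. This contradicts (9), and hence $d\ge k$. ∎
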